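# False Maxima in Binary Models for Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary bi-directed graph models are smooth and identifiable, and they can be fitted by Iterative Conditional Fitting (ICF). We ask whether the fit can go wrong when the model is true and the sample is arbitrarily large. We show that the likelihood can then retain arbitrarily many local maxima. Moreover, for almost every graph and every order of the updates, ICF started at the uniform distribution or at the fitted independence model is inconsistent on an open set of true distributions. It can give probability below 0.01 to a level of a variable that is observed in more than 99% of the sample. The graphs we need are very large. Finally, we describe for every graph a family of hidden variable distributions near which the likelihood equations have only one solution.

## 1. Introduction

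A bi-directed graph states that groups of variables not joined by an edge are marginally independent (Cox and Wermuth, 1993; Richardson, 2003). Drton and Richardson (2008) parametrized the resulting binary models and showed that they are curved exponential families. For maximum likelihood (ML) estimation they developed a binary version of ICF, which starts from a distribution such as the uniform one and repeatedly refits one variable given the others. Drton (2009) extended the parametrization to chain graphs, and Evans and Richardson (2010) extended the algorithm to acyclic directed mixed graphs.

ICF is only guaranteed to approach solutions of the likelihood equations. Drton and Richardson (2008, §4) asked whether the likelihood can have several local maxima, and the question recurs in Drton (2009). Example 4 below gives such a table on five variables. That table, however, plainly contradicts the model: two variables that should be independent have correlation 0.84. One might hope that this is typical. In bivariate seemingly unrelated regressions, the standard Gaussian example of multimodality, the extra maxima disappear in large samples if the model is true (Drton and Richardson, 2004).

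We therefore ask a different question. Call a local maximum *false* if it is not global. *Can false maxima persist in arbitrarily large samples from a distribution in the model, and can they defeat ICF?*

The answer to both parts is yes. The construction uses two distributions in a model, each the mirror image of the other, whose Kullback–Leibler divergence is $O(1/r)$ for a large integer $r$. Every path between them within the model changes the law of a mirror-invariant statistic by at least a constant times $r^{-2/3}$. Ordinarily the likelihood would penalize this change quadratically, which is too little to matter. We add variables that make the penalty linear.

In §2 we fix notation and give a criterion for local maxima. The two distributions are constructed in §3, and false maxima are obtained in §4. The main results, Theorem 9 and Corollary 10 on the failure of ICF, are in §5. In §6 we give conditions under which ICF succeeds, and §7 discusses related work.

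## 2. Bi-directed graph models and their likelihood

Let $G$ be a bi-directed graph on $V$, and code each variable $X_v$ as $\pm1$. Write $\Delta$ for the set of distributions on $\{-1,1\}^V$, $\Delta_+$ for the strictly positive ones, and $p_A$ for the margin of $p$ on $A$. The model $\mathbf B(G)$ consists of the distributions under which $X_A$ and $X_B$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. It is compact. Put $\mathbf B_+(G)=\mathbf B(G)\cap\Delta_+$.

Let $\chi_A=\prod_{v\in A}X_v$ and $m_A=E_p\chi_A$, so that $p=2^{-|V|}\sum_A m_A\chi_A$. The $\chi_B$ with $B\subseteq A$ span the functions of $X_A$. Hence $p\in\mathbf B(G)$ if and only if

$$m_A=m_{C_1}\cdots m_{C_j}\quad\text{whenever $A$ has connected components } C_1,\dots,C_j. \tag{1}$$

This is Theorem 8 of Drton and Richardson (2008) in the present coding. The moments of connected sets parametrize $\mathbf B_+(G)$ and range over an open set. In particular, the *dyadic* distributions, whose probabilities are integer multiples of a power of $1/2$, are dense in $\mathbf B_+(G)$.

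We use the following immediate consequences of the definition.

- Margins of members of $\mathbf B(G)$ lie in the models of the induced subgraphs. Conversely, a product of members of these models over a partition of $V$ lies in $\mathbf B(G)$.
- Let $p^{(\eta)}$ arise from $p$ by changing each sign independently with probability $\eta\in(0,1)$. If $p\in\mathbf B(G)$, then $p^{(\eta)}\in\mathbf B_+(G)$. Thus $\mathbf B_+(G)$ is dense in $\mathbf B(G)$.
- The *join* $G*G'$ adds all edges between two disjoint graphs. A distribution lies in $\mathbf B(G*G')$ if and only if its two margins lie in $\mathbf B(G)$ and $\mathbf B(G')$.

For an empirical distribution $\hat p$, maximizing the likelihood means minimizing
$$D(\hat p\|p)=\sum_x\hat p(x)\log\frac{\hat p(x)}{p(x)}$$
over $p\in\mathbf B(G)$. We allow any $\hat p\in\Delta$, and write $D(\hat p\|T)=\inf_{p\in T}D(\hat p\|p)$. For subsets of $\mathbf B(G)$, openness and boundaries are taken relative to $\mathbf B(G)$.

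**Definition 1.** An open set $T\subseteq\mathbf B(G)$ is a *trap* for $\hat p$ if $D(\hat p\|T)<D(\hat p\|\partial T)$.

**Lemma 2.** *Let $T$ be a trap for $\hat p$.*

1. *The function $D(\hat p\|\cdot)$ attains its infimum over $T$, so $T$ contains a local maximum of the likelihood.*
2. *Every open $T'\subseteq T$ that contains all these minimizers is a trap for $\hat p$.*
3. *The function $D(\cdot\|T)$ is upper semicontinuous and $D(\cdot\|\partial T)$ is lower semicontinuous. Hence $T$ is a trap for all distributions near $\hat p$.*

*Proof.* The divergence is jointly lower semicontinuous. Its minimum over the compact closure $\overline T$ is therefore attained, and by hypothesis it is not attained on $\partial T$. This gives the first claim. The second follows because $\partial T'$ is a compact subset of $\overline T$ that contains no minimizer.

Compactness of $\partial T$ also gives lower semicontinuity of $D(\cdot\|\partial T)$. Finally, $D(\cdot\|p^{(\eta)})\to D(\cdot\|p)$ pointwise as $\eta\to0$. So $D(\cdot\|T)$ is the infimum of the continuous functions $D(\cdot\|p)$ with $p\in T\cap\Delta_+$. ∎

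Traps can be carried over to larger graphs. Write $K_N$ for the complete graph on $N$ vertices.

**Lemma 3.** *Let $G$ contain $F*K_N$ as an induced subgraph, with $F$ on $W$ and $K_N$ on $Z$. Let $P\in\Delta_+$ be the product of a distribution for $X_{W\cup Z}$ and the uniform distribution for the other variables. If $T\subseteq\mathbf B(F)$ is a trap for $P_W$, then*
$$\widetilde T=\{p\in\mathbf B(G):p_W\in T\}$$
*is a trap for $P$, and $D(P\|\partial\widetilde T)\ge D(P_W\|\partial T)$. The minimizers in $\widetilde T$ have the same conditional distribution given $X_W$ as $P$.*

*Proof.* By the chain rule, $D(P\|p)\ge D(P_W\|p_W)$. When the right side is finite, equality holds exactly if the conditional distributions given $X_W$ agree. Combining any member of $\mathbf B(F)$ with the conditional distribution of $P$ gives a member of $\mathbf B(G)$. Thus $D(P\|\widetilde T)=D(P_W\|T)$, and the minimizers are as stated. It remains to note that $p\in\partial\widetilde T$ implies $p_W\in\partial T$. ∎

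**Example 4** (*Five-chain*). Consider $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow5$. Put a count of 22 in each of the eight cells of $\mathcal E=\{X_2=X_4=X_1X_3X_5\}$, and a count of 1 in the other 24 cells. Let $\ell$ be the log-likelihood and $u$ the uniform distribution.

Given $p\in\mathbf B_+(G)$, obtain $p'$ by making $(X_1,X_5)$ uniform and keeping the conditional distribution of the rest. Then $\ell(p')\ge\ell(p)$. Also $p'\in\mathbf B(G)$: an end vertex can always be added to one of two non-adjacent sets, so reweighting by a function of its variable preserves the model.

Let $s$ and $t$ be the means of $X_2$ and $X_4$ under $p'$. By (1),
$$4p'(\mathcal E)=1+m_{24}+m_{1235}+m_{1345}=1+st .$$
If $s+t=0$, then $\theta=p'(\mathcal E)\le1/4$, and so
$$\ell(p)\le176\log(\theta/8)+24\log\{(1-\theta)/24\}\le\ell(u).$$
For small $|s|$, however, $32p=(1+sX_2)(1+sX_4)-2s\chi_V$ defines a member of the model with $t=s$ and $\ell(p)=\ell(u)+72s^2+O(s^4)$. The set $\{\ell\ge\ell(u)\}$ is a compact subset of $\mathbf B_+(G)$. Hence each of the regions $s+t>0$ and $s+t<0$ contains a local maximum.

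## 3. Two distributions separated by a gap

Let $r\ge256$ be a power of two. The graph $H$ has vertices $0,1,\dots,r$ and a vertex $b$ adjacent to all of them. For each pair $1\le i<j\le r$ it also has a set $L_{ij}$ of $r$ further vertices, each adjacent to $i$ and $j$. There are no other edges. Let $U$ be the vertex set, and put
$$Y=\chi_U,\qquad \bar X=\frac1r\sum_{i=1}^rX_i,\qquad S=\sum_{i=0}^rX_i .$$
Let $\iota$ change the signs of $X_b,X_0,\dots,X_r$. It fixes $Y$ because $r+2$ is even. Define
$$f=\prod_{i=1}^r\Big(1+\frac{X_i}{r}\Big)+Y\Big\{\frac34(1+\bar X)+\frac5{16}X_0\bar X\Big\},\qquad q^+=2^{-|U|}f,\qquad q^-=q^+\circ\iota .$$

**Lemma 5.** *The functions $q^\pm$ are dyadic members of $\mathbf B_+(H)$. They satisfy $E_{q^\pm}S=\pm1$ and $D(q^+\|q^-)\le448/r$.*

*Proof.* For $t\in[-1,1]$ we have
$$e^t-\tfrac34(1+t)-\tfrac5{16}|t|\ge\tfrac1{32}.$$
This follows from $e^t\ge1+t$ when $t\ge0$, and from $e^t\ge(1+\log2+t)/2$ when $t\le0$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the product in $f$ is at least $e^{\bar X-1/r}\ge e^{\bar X}-1/64$. Hence $f\ge1/64$. The average of $f$ is one, so $q^+$ is a positive dyadic distribution.

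Its non-zero moments are $m_B=r^{-|B|}$ for $B\subseteq\{1,\dots,r\}$, together with
$$m_U=\frac34,\qquad m_{U\setminus\{i\}}=\frac3{4r},\qquad m_{U\setminus\{0,i\}}=\frac5{16r}\qquad(1\le i\le r). \tag{2}$$
The sets in (2) and all their supersets are connected. A disconnected set that is not contained in $\{1,\dots,r\}$ therefore has moment zero, and so does one of its components. This verifies (1) for $q^+$. Relabelling levels preserves independence, so $q^-$ is in the model too. The means of $S$ can be read off from the moments.

By orthogonality of the $\chi_B$, the average of $(f-f\circ\iota)^2$ is
$$4\sum_{j\text{ odd}}\binom rj r^{-2j}+\frac9{4r}\le4\sinh(1/r)+\frac9{4r}\le\frac7r .$$
Thus $D(q^+\|q^-)\le\sum(q^+-q^-)^2/q^-\le64\cdot7/r$. ∎

For a distribution $p$ of $X_U$, let $p^\circ$ be the law of the orbit $\{X_U,\iota X_U\}$. The distributions $q^+$ and $q^-$ have the same orbit law, which we call $q^\circ$. The next lemma shows that one cannot pass between them without changing it.

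**Lemma 6.** *If $p\in\mathbf B(H)$ and $E_pS=0$, then $\|p^\circ-q^\circ\|_1\ge2^{-8}r^{-2/3}$.*

*Proof.* Put $\delta=\|p^\circ-q^\circ\|_1$. We may assume $\delta\le1/4$. Below, $m_A$ denotes a moment of $p$.

For $v\in L_{ij}$, the variable $X_v$ is fixed by $\iota$ and has mean zero under $q^+$. Hence $|m_v|\le1/4$. If $B\subseteq\{0,\dots,r\}$ contains two non-zero indices $i<j$, then every vertex of $L_{ij}$ is isolated in $U\setminus B$. By (1),
$$|E_p(Y\chi_B)|=|m_{U\setminus B}|\le4^{-r}. \tag{3}$$

Now consider the non-negative function
$$\psi=\frac12\prod_{i=0}^r(1+X_i)+\frac12\prod_{i=0}^r(1-X_i)=\sum_{\substack{B\subseteq\{0,\dots,r\}\\|B|\text{ even}}}\chi_B .$$
Under $p$ the variables $X_0,\dots,X_r$ are independent and their means sum to zero. The inequality of arithmetic and geometric means gives $E_p\psi\le1$, and therefore $E_p(Y\psi)\le1$.

Of the $2^r$ even sets, only $\emptyset$ and the sets $\{0,i\}$ are not covered by (3). Their contribution to $Y\psi$ is $g=YX_0S$. Consequently
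$$E_pg\le1+2^{-r},\qquad\text{whereas (2) gives}\qquad E_{q^+}g=\frac34+\frac5{16}=\frac{17}{16}.$$
The function $g$ depends only on the orbit, and $|g|=|S|$. Hölder's inequality yields
$$\frac1{32}\le\sum|g|\,|q^\circ-p^\circ|\le\big(E_pS^4+E_{q^+}S^4\big)^{1/4}\,\delta^{3/4}.$$

Under either distribution, $S$ is a sum of $r+1$ independent signs and $|ES|\le1$. A sign has variance at most 1 and fourth central moment at most $4/3$, so $E(S-ES)^4\le3(r+1)^2$. Hence $(ES^4)^{1/4}\le1+3^{1/4}\sqrt{r+1}\le\sqrt{2r}$. We obtain $\delta\ge2^{-20/3}(8r^2)^{-1/3}\ge2^{-8}r^{-2/3}$. ∎

## 4. False maxima under a true model

We now enlarge $H$ so that a change of the orbit law has a linear cost. Choose $k$ such that $2^kq^\circ$ is integer-valued. There is then a map $\tau$ from $\{-1,1\}^k$ to the set of orbits that sends the uniform distribution to $q^\circ$. Let $F_1$ be the join of $H$ with the edgeless graph on $R=\{c_1,c_1',\dots,c_k,c_k'\}$, and put
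$$\Pi=(X_{c_1}X_{c_1'},\dots,X_{c_k}X_{c_k'}).$$

Define $p^\pm$ by drawing $X_R$ uniformly and then drawing $X_U$ from $q^\pm$ conditioned on the orbit $\tau(\Pi)$. The margins on $U$ are $q^\pm$, so $p^\pm\in\mathbf B(F_1)$. On their common support $p^+/p^-=q^+/q^-$, and hence
$$D(p^+\|p^-)=D(q^+\|q^-)\le448/r. \tag{4}$$

**Lemma 7.** *Every $p\in\mathbf B(F_1)$ satisfies $\|(p_U)^\circ-q^\circ\|_1\le3D(p^+\|p)$.*

*Proof.* Put $d=D(p^+\|p)$. The event $\mathcal E=\{X_U\in\tau(\Pi)\}$ is certain under $p^+$, so $d\ge-\log p(\mathcal E)\ge1-p(\mathcal E)$. Under $p$, the law of the orbit of $X_U$ is therefore within $2d$ of the law of $\tau(\Pi)$ in the $\ell_1$ norm.

The variables in $R$ are independent under $p$. Taking margins on $R$ gives
$$d\ge-\frac12\sum_{v\in R}\log(1-m_v^2)\ge\frac12\sum_{v\in R}m_v^2\ge\sum_{l=1}^k|m_{c_l}m_{c_l'}| .$$
The components of $\Pi$ are independent with means $m_{c_l}m_{c_l'}$. The last sum thus bounds the $\ell_1$ distance between the law of $\Pi$ and the uniform law. So the law of $\tau(\Pi)$ is within $d$ of $q^\circ$. ∎

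**Theorem 8.** *Let $0<\varepsilon<1/2$ and $J\ge2$. There are a graph $F$, a vertex $w$ and a distribution $p^*\in\mathbf B_+(F)$ with $p^*(X_w=1)>1-\varepsilon$ for which $\mathbf B(F)$ contains $J$ disjoint traps. One of these traps consists of distributions with $p(X_w=1)<\varepsilon$.*

*Proof.* Take $r=2^{57}$ and let $T^\pm=\{p\in\mathbf B(F_1):\pm E_pS>0\}$. On the boundaries of these sets $E_pS=0$. By Lemmas 6 and 7,
$$D(p^+\|\partial T^\pm)\ge2^{-10}r^{-2/3}=512/r .$$
Since $p^\pm\in T^\pm$, inequality (4) shows that both sets are traps for $p^+$.

Let $F_M$ be the disjoint union of $M$ copies of $F_1$, where $2^M\ge J$ and $M>8(r+1)/\varepsilon$. Its model consists of the products of $M$ members of $\mathbf B(F_1)$, and the divergence from $(p^+)^{\otimes M}$ is additive over the factors. Consider the $2^M$ disjoint sets $T^{\sigma_1}\times\dots\times T^{\sigma_M}$ with $\sigma_j=\pm$. At a boundary point of such a set, every factor lies in the closure of its trap and at least one lies on the boundary. Each set is therefore a trap for $(p^+)^{\otimes M}$.

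Let $\mathcal A$ be the event that the $M$ copies of $S$ sum to more than $M/2$. Throughout $\mathbf B(F_M)$ this sum has variance at most $M(r+1)$. Its mean is $M$ under $(p^+)^{\otimes M}$ and negative on $(T^-)^M$. By Chebyshev's inequality, $\mathcal A$ has probability above $1-\varepsilon/2$ in the first case and below $\varepsilon/2$ in the second. Adding a little noise to $(p^+)^{\otimes M}$ gives $p'\in\mathbf B_+(F_M)$ with $p'(\mathcal A)>1-\varepsilon/2$. By Lemma 2, all $2^M$ sets remain traps for $p'$.

Finally, let $F$ be the join of $F_M$ with one vertex $w$. Extend $p'$ to $p^*$ by letting $X_w=1$ with conditional probability $1-\varepsilon/2$ on $\mathcal A$ and $\varepsilon/2$ elsewhere. Then $p^*(X_w=1)>1-\varepsilon$. By Lemma 3 the traps lift to disjoint traps for $p^*$. The minimizers in the lift of $(T^-)^M$ share the conditional distribution of $X_w$ with $p^*$, so they satisfy $p(X_w=1)<\varepsilon$. By Lemma 2, intersecting that lift with $\{p:p(X_w=1)<\varepsilon\}$ leaves a trap. ∎

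## 5. Iterative conditional fitting

Let $\hat p\in\Delta_+$. The ICF update at $v$ replaces $p\in\mathbf B_+(G)$ by the minimizer of $D(\hat p\|\cdot)$ among the members of $\mathbf B(G)$ with margin $p_{V\setminus\{v\}}$. The algorithm cycles through the vertices in a fixed order.

Fixing this margin fixes the moments of all sets that avoid $v$. By (1), the distribution is then an injective affine function of the moments of the connected sets that contain $v$. The update thus minimizes a function with positive definite Hessian over a convex set, and the minimizer is a positive distribution. We need three properties of it.

- **(I1)** The segment from $p$ to its update lies in the model, and $D(\hat p\|\cdot)\le D(\hat p\|p)$ along it. Hence, once an iterate $p$ lies in an open set $T$ with $D(\hat p\|p)<D(\hat p\|\partial T)$, all later iterates lie in $T$.
- **(I2)** The update is continuous in $(\hat p,p)$, by the implicit function theorem.
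- **(I3)** If the unconstrained optimum $p(x_{V\setminus\{v\}})\,\hat p(x_v\mid x_{V\setminus\{v\}})$ belongs to $\mathbf B(G)$, then it is the update.

The two *standard starts* are the uniform distribution and the product of the univariate margins of $\hat p$. A trap does no harm unless the algorithm enters it. We show that extra variables can guide the first cycle into a chosen trap.

**Theorem 9.** *Let $0<\varepsilon<1/2$ and $J\ge2$, and let $F$ and $w$ be as in Theorem 8. There is an $N$ with the following property. Suppose that $G$ contains $F*K_N$ as an induced subgraph, and that the vertices of $F$ precede those of $K_N$ in the order of updates. Then there is an open set $\mathcal O\subseteq\Delta_+$ that meets $\mathbf B(G)$ such that, for every $\hat p\in\mathcal O$:*

1. *$\hat p(X_w=1)>1-\varepsilon$;*
2. *the likelihood has at least $J$ local maxima;*
3. *from either standard start, every ICF iterate after the first cycle has $p(X_w=1)<\varepsilon$.*

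*Proof.* Let $W$ be the vertex set of $F$. Take $p^*$ from Theorem 8, and let $T$ be the trap on which $p(X_w=1)<\varepsilon$. Choose a positive dyadic $p^\dagger\in T$ with
$$D(p^*\|p^\dagger)<D(p^*\|\partial T). \tag{5}$$
Choose $N$ such that $2^{N-1}p^\dagger$ is integer-valued, and let $Z$ be the vertex set of $K_N$. There is a map $\xi:\{-1,1\}^Z\to\{-1,1\}^W$ with $\xi(-z)=\xi(z)$ that sends the uniform distribution $u_Z$ to $p^\dagger$. Define
$$\lambda(z)=2^{-N}\,\frac{p^*(\xi(z))}{p^\dagger(\xi(z))}.$$
This is a positive distribution with uniform univariate margins. The map $\xi$ sends it to $p^*$, and $D(\lambda\|u_Z)=D(p^*\|p^\dagger)$.

Define $P^*$ as follows. Draw $X_Z$ from $\lambda$. For $v\in W$ set
$$X_v=\xi_v(X_Z)\,\zeta_v, \tag{6}$$
where the $\zeta_v$ are independent signs that equal $-1$ with probability $\eta$. Let all remaining variables be independent and uniform. Then $P^*_W=(p^*)^{(\eta)}$, so $P^*\in\mathbf B_+(G)$.

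By (5) and Lemma 2 we can fix $\eta>0$ so small that $P^*(X_w=1)>1-\varepsilon$, the $J$ traps remain traps for $P^*_W$, and
$$(p^\dagger)^{(\eta)}\in T,\qquad D(p^*\|p^\dagger)<D(P^*_W\|\partial T). \tag{7}$$
The first two claims now hold in a neighbourhood of $P^*$, by Lemmas 2 and 3.

Next, run ICF with $\hat p=P^*$. Both standard starts are product distributions that are uniform outside $W$. For $B\subseteq W$, let $P^B$ be obtained from the start by redefining $X_v$ through (6) for each $v\in B$. Thus $X_Z$ is still uniform under $P^B$. The margin of $P^B$ on $W$ is the product of the $B$-margin of $(p^\dagger)^{(\eta)}$ and univariate distributions. It lies in $\mathbf B(F)$, and hence $P^B\in\mathbf B_+(G)$.

Under $P^*$, the conditional distribution of $X_v$ given all other variables is described by (6) if $v\in W$, and it is uniform if $v\notin W\cup Z$. By (I3), the update at $v\in W\setminus B$ takes $P^B$ to $P^{B\cup\{v\}}$, and updates outside $W\cup Z$ leave $P^B$ unchanged. The algorithm therefore reaches $P^W$ before it updates any vertex of $Z$.

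The margin of $P^W$ on $W$ is $(p^\dagger)^{(\eta)}$, so $P^W\in\widetilde T$. Moreover, $P^W$ and $P^*$ have the same conditional distribution given $X_Z$. By (7) and Lemma 3,
$$D(P^*\|P^W)=D(\lambda\|u_Z)=D(p^*\|p^\dagger)<D(P^*\|\partial\widetilde T).$$

Only finitely many updates have been made, and both starts depend continuously on $\hat p$. By (I2) and Lemma 2, for all $\hat p$ near $P^*$ the corresponding iterate $p$ still lies in $\widetilde T$ and satisfies $D(\hat p\|p)<D(\hat p\|\partial\widetilde T)$. By (I1), all later iterates lie in $\widetilde T$. ∎

**Corollary 10.** *Fix $0<\varepsilon<1/2$ and $J\ge2$. The following holds for a proportion of the graphs on $d$ labelled vertices that tends to one as $d\to\infty$. For every order of updates there are a vertex $w$ and a non-empty open set of true distributions in $\mathbf B_+(G)$ for which, almost surely, the three conclusions of Theorem 9 hold for all sufficiently large sample sizes $n$.*

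*In particular, ICF from either standard start is inconsistent at these distributions, although the ML estimate is consistent. The deviance reported by ICF is eventually at least*
$$2n(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon},$$
*so a likelihood ratio test based on it rejects the true model with probability tending to one.*

*Proof.* Let $F*K_N$ have $h$ vertices, and order them with those of $F$ first. In a set of size $d$, an $h$-subset shares two or more elements with at most $\binom h2\binom{d-2}{h-2}$ subsets of the same size. A greedy choice therefore gives at least $\binom d2/\binom h2^2$ such subsets, no two of which share a pair.

Fix an order of updates and choose $G$ uniformly at random. Each selected subset induces the required ordered copy of $F*K_N$ with probability $2^{-\binom h2}$, independently of the others. The probability that none does is at most $e^{-cd^2}$ for large $d$, where $c>0$ depends only on $h$. Since $d!\,e^{-cd^2}\to0$, almost every graph satisfies the hypothesis of Theorem 9 for all orders at once.

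If the true distribution $P$ lies in $\mathcal O\cap\mathbf B(G)$, then $\hat p\in\mathcal O$ eventually, by the strong law of large numbers. The divergence of any ML estimate from $\hat p$ is at most $D(\hat p\|P)\to0$, so Pinsker's inequality gives its consistency. The bound on the deviance $2nD(\hat p\|p)$ follows by taking margins on $w$. ∎

## 6. True distributions without false maxima

The failure depends on the true distribution as well as on the graph. We now describe distributions, available for every graph, at which it cannot occur.

Let $\mathcal K$ be a family of complete sets of $G$ that includes all singletons. For each $C\in\mathcal K$, take an exponential time with rate $\rho_C>0$ and a vector $Y^C$ with a positive distribution $\nu_C$ on $\{-1,1\}^C$. Let all of these be independent. Set $X_v=Y^C_v$, where $C$ has the smallest time among the sets containing $v$. We call the law of $X$ a *shock distribution*, in analogy with the model of Marshall and Olkin (1967). It is positive, and it lies in $\mathbf B(G)$ because no complete set meets two non-adjacent sets. Taking only singletons gives all positive product distributions.

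We also need a standard local fact. The Fisher information is positive definite at every $p^*\in\mathbf B_+(G)$. Hence there is a ball about $p^*$ in the parameter space on which the log-likelihood is strictly concave for all $\hat p$ near $p^*$. This ball contains at most one solution of the likelihood equations.

**Proposition 11.** *Let $p^*$ be a shock distribution for $G$. For all $\hat p$ near $p^*$, the ML estimate is the only solution of the likelihood equations in $\mathbf B_+(G)$.*

*Proof.* Consider the Markov process that, at rate $\rho_C$, overwrites $X_C$ with a new draw from $\nu_C$. Let $Q$ be its generator. Looking back to the most recent overwriting of each set shows that $p^*$ is stationary. Non-adjacent sets are affected by independent events, so the process preserves $\mathbf B_+(G)$. Thus $pQ$ is tangent to the model at $p$.

At a solution $p$ of the likelihood equations, the derivative in this direction vanishes. That is,
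$$\sum_{x\ne y}\hat p(x)\frac{p(y)}{p(x)}Q(y,x)=\sum_{x\ne y}\hat p(y)Q(y,x). \tag{8}$$
First let $\hat p=p^*$, and write $\gamma=p/p^*$. Equation (8) and stationarity give, respectively,
$$\sum_{x\ne y}p^*(y)Q(y,x)\Big\{\frac{\gamma(y)}{\gamma(x)}-1\Big\}=0,\qquad\sum_{x\ne y}p^*(y)Q(y,x)\log\frac{\gamma(y)}{\gamma(x)}=0 .$$
We have $t-1>\log t$ for $t\ne1$, and $Q(y,x)>0$ whenever $x$ and $y$ differ in one coordinate. So $\gamma$ is constant and $p=p^*$.

For $\hat p$ near $p^*$, equation (8) bounds $p(y)/p(x)$ uniformly for all such neighbouring cells. The solutions therefore stay in a compact subset of $\mathbf B_+(G)$. As $\hat p\to p^*$, each of their limit points satisfies (8) with $\hat p=p^*$, and so equals $p^*$. Eventually all solutions lie in the ball described above. The ML estimate is one of them, and hence the only one. ∎

For positive counts, every accumulation point of ICF solves the likelihood equations (Drton and Richardson, 2008, §5). In the setting of Proposition 11, ICF therefore converges to the ML estimate from every start in $\mathbf B_+(G)$.

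**Remark 12.** A better start repairs ICF at every true distribution $p^*\in\mathbf B_+(G)$. Let $\tilde p$ have the empirical moments on connected sets, with the other moments given by (1). Almost surely $\tilde p\to p^*$, so $\tilde p$ is eventually a valid start and $D(\hat p\|\tilde p)\to0$. By monotonicity and Pinsker's inequality, for large $n$ all iterates and all ML estimates lie in a compact subset of the ball above. Hence ICF converges to the ML estimate.

## 7. Related work and discussion

The closest earlier result for these models is Theorem 13 of Drton (2009), which gives a unique maximum for positive counts when all chain components are complete. Bi-directed graph models are special cases of his type IV models and of the models fitted by Evans and Richardson (2010), so false maxima occur in both larger classes. Theorem 8 is a statement about the likelihood itself. It applies equally under other parametrizations, such as those of Lupparelli, Marchetti and Bergsma (2009).

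Jin et al. (2016) found false maxima of the population likelihood for Gaussian mixtures, and showed that they can defeat the EM algorithm. Our question is the analogue of theirs for a regular model with no hidden variables. The use of a consistent start in Remark 12 is classical; Zwiernik, Uhler and Richards (2017) develop it for linear Gaussian covariance models.

Several of our tools are familiar. Example 4 rests on three signs that are pairwise independent, a model whose algebra is discussed by Boege, Petrović and Sturmfels (2022). Lemma 7 uses the standard fact that biases multiply under parity. The count over all vertex orders follows the method of Nešetřil and Rödl (1978), and Proposition 11 uses the decrease of relative entropy along a Markov process.

Our results exclude a general consistency theorem for ICF with the standard starts. They do not show that it fails under a true model on tables of practical size. We made no attempt to optimize the constants, and the smallest graph with a false maximum under a true model is unknown. We also do not know whether such maxima occur for chains or trees, or whether random restarts can be defeated.

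## References

Boege, T., Petrović, S. and Sturmfels, B. (2022). Marginal independence models. *Proceedings of ISSAC 2022*. arXiv:2112.10287.

Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. *Statist. Sci.* 8, 204–218.

Drton, M. (2009). Discrete chain graph models. *Bernoulli* 15, 736–753.

Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika* 91, 383–392.

Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Statist. Soc. B* 70, 287–309. arXiv:0707.3794.

Evans, R. J. and Richardson, T. S. (2010). Maximum likelihood fitting of acyclic directed mixed graphs to binary data. *Proceedings of UAI 2010*. arXiv:1203.3479.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems* 29.

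Lupparelli, M., Marchetti, G. M. and Bergsma, W. P. (2009). Parameterizations and fitting of bi-directed graph models to categorical data. *Scand. J. Statist.* 36, 559–576.

Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

Nešetřil, J. and Rödl, V. (1978). On a probabilistic graph-theoretical method. *Proc. Amer. Math. Soc.* 72, 417–421.

Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30, 145–157.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Statist. Soc. B* 79, 1269–1292.
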